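\documentclass[10pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\renewcommand{\baselinestretch}{1.15}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\It}{\mathrm{It}}
\newcommand{\Opt}{\mathrm{Opt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Number of Rounds Needed to Compute\\ the Asymptotic State of Epidemics over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mei, Mohagheghi, Zampieri and Bullo gave fixed-point iterations for the endemic state of the deterministic network SIS model and for the final state of the network SIR model. Each step is one round of communication between neighbors. We determine, up to absolute constants, how far any algorithm with the same number of rounds can improve on them in the worst case.

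On connected undirected weighted networks, $k$ steps from full infection have worst-case mean error exactly $1/(k+1)$ for SIS and $(2+o(1))/k$ for SIR. On such networks with $n\ge4k$ nodes, no $k$-round algorithm can guarantee mean error below $c/k^2$, or error below $c\min\{1,n^{1/3}/k^2\}$ at every node. We construct one algorithm that attains both orders, and the optimal order in every $\ell_p$ norm, without knowing the size or the spectral radius of the network. A fixed small accuracy at every node therefore takes $\Theta(n^{1/6})$ rounds in the worst case, against $\Theta(n^{1/3})$ for the fixed-point iterations. On strongly connected digraphs, no algorithm with $o(n)$ rounds has asymptotically smaller worst-case error than the constant guess $1/2$.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem description}
The long-run outcome of a deterministic epidemic on a contact network solves a nonlinear system with one equation per node. For the susceptible-infected-susceptible (SIS) model this outcome is the endemic state. For the susceptible-infected-recovered (SIR) model it is the vector of final sizes. Mei et al.~\cite[Theorems~5 and~8]{MMZB} compute both by monotone iterations in which each node repeatedly applies a scalar function to a weighted sum of its neighbors' values. They prove convergence, but give no rate.

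The iterations slow down near the epidemic threshold, and a heterogeneous network may contain nearly critical regions even when it is far above the threshold as a whole. This raises three questions. Is there a rate that holds for all networks? Can a different use of the same communication do better? If so, where does the improvement stop?

After $k$ rounds, a node can know everything within distance $k$ and nothing beyond. The last question therefore also asks how accurately the fate of a node is determined by its surroundings.

\subsection{Literature review}
Existence and uniqueness of the endemic state are due to Lajmanovich and Yorke~\cite{LY}. Van Mieghem et al.~\cite{VOK} express it as a continued fraction, whose truncations are the SIS iterates started from full infection. Smilkov and Kocarev~\cite{SK} bound stationary infection probabilities from above and below using neighborhoods of increasing radius, and evaluate the bounds numerically.

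The closest rate that we know for the iteration is that of Mai et al.~\cite[Theorem~1]{MLB}. In a model with external infection, they obtain linear convergence with a factor below $1-\min_i x_i^*$, where $x^*$ is the equilibrium. This bound degenerates when a single node has a small infection probability. For the continuous-time SIS flow, Persoons et al.~\cite{PSPV} study the time needed to approach equilibrium. The recent note~\cite{NIMFA} bounds the prevalence along that flow on symmetric networks by a scalar comparison based on Jensen's inequality. Our mean-square estimate for the iteration is a discrete-time relative of that argument.

Equations of the same type describe survival in multitype branching processes. For polynomial systems of this kind, Etessami et al.~\cite{ESY} obtain polynomial-time algorithms from Newton's method, and Bini et al.~\cite{BMP} analyze a Perron-vector iteration suited to nearly critical problems. Each step of these methods solves a global linear or eigenvalue problem, so their iteration counts do not bound the number of rounds. Alimohammadi et al.~\cite{ABS} estimate the size of a stochastic SIR outbreak from local samples, under expansion and local convergence assumptions.

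We use the model of local computation of Linial~\cite{Lin}. Quadratic acceleration is familiar in convex optimization~\cite{Nes,BT}, and Scaman et al.~\cite{SBBLM} prove matching lower bounds for distributed strongly convex problems by means of long paths. The epidemic equations on an undirected network do have a potential, but in general it is not convex above the threshold, and its curvature has no network-independent bound. We know of no earlier determination of the round complexity of either epidemic problem.

\subsection{Statement of Contribution}
First, we find the exact worst-case mean error of the two iterations of~\cite{MMZB}, started from full infection, over undirected weighted networks. It equals the error of the scalar iteration at the threshold.

Second, we prove lower bounds for all $k$-round algorithms, even those with unlimited messages, unlimited computation and shared randomness. The hard undirected instances are nearly critical weighted networks with self-loops, in which a hub amplifies a change made just beyond its view. On digraphs we show that a linear number of rounds is necessary.

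Third, we give a deterministic algorithm that matches the undirected lower bounds in every $\ell_p$ norm, for $n\ge 4k$, with no logarithmic loss. It sends one real number per node and round, and assumes exact scalar computations.

The table gives the resulting worst-case number of rounds for accuracy $\varepsilon$ on connected undirected weighted networks. It applies to both models, for $\varepsilon$ below an absolute constant and $n\ge\varepsilon^{-3/2}$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & mean error $\le\varepsilon$ & error $\le\varepsilon$ at every node\\
\midrule
iterations of~\cite{MMZB}, from full infection & $\Theta(1/\varepsilon)$ & $\Theta(n^{1/3}/\varepsilon)$\\
best possible algorithm & $\Theta(1/\sqrt\varepsilon)$ & $\Theta(n^{1/6}/\sqrt\varepsilon)$\\
\bottomrule
\end{tabular}
\end{center}

As a by-product, the frequencies of the radius-$k$ neighborhoods of a finite simple graph, connected or not, determine its endemic SIS prevalence up to $O(1/k^2)$. This order is sharp.

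\subsection{Organization}
Section~\ref{sec:setup} puts the two models in a common form. Section~\ref{sec:iteration} analyzes the fixed-point iteration, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} constructs the matching algorithm. Section~\ref{sec:conclusion} concludes.

\section{Model Set-Up and Notations}\label{sec:setup}

\emph{a) Contact Network:} The network has $n$ nodes and a nonnegative adjacency matrix $A$. As in~\cite{MMZB}, weights and self-loops are allowed. Given the infection rate $\beta>0$ and the recovery rate $\gamma>0$, we set $B=(b_{ij})=(\beta/\gamma)A$. The network is \emph{undirected} if $B$ is symmetric.

\emph{b) Frequently Used Notations:} Products, quotients, functions and inequalities of vectors are taken entrywise. We write $x\gg0$ if all entries are positive, $\one$ for the vector of ones, and $\preceq$ for the semidefinite order. Norms are normalized:
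\[
\|x\|_p=\Big(\frac1n\sum_i|x_i|^p\Big)^{1/p},\qquad \|x\|_\infty=\max_i|x_i|.
\]
Thus $\|x\|_p$ is nondecreasing in $p$, and $p=1$ gives the mean error. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

If $B$ is symmetric and $y\gg0$, then $2|\xi_i\xi_j|\le\xi_i^2y_j/y_i+\xi_j^2y_i/y_j$ gives the standard bound
\begin{equation}\label{eq:schur}
-\diag(By/y)\preceq B\preceq\diag(By/y).
\end{equation}

\emph{c) Asymptotic States:} The network SIS model is $\dot x=\beta\diag(\one-x)Ax-\gamma x$. The network SIR model is $\dot s=-\beta\diag(s)Ax$, $\dot x=\beta\diag(s)Ax-\gamma x$, with $r=\one-s-x$. Both asymptotic states are fixed points of a map
\begin{equation}\label{eq:T}
T(x)=m\,f(Bx+h),\qquad m\gg0,\quad h\ge0.
\end{equation}
An \emph{instance} consists of an irreducible matrix $B$ and the following data.
\begin{itemize}
\item For SIS, we assume $\lmax(B)>1$ and take $f(v)=v/(1+v)$, $m=\one$ and $h=0$. The endemic state is the unique nonzero fixed point of $T$ in $[0,1]^n$~\cite[Theorem~5]{MMZB}.
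\item For SIR, we assume $s(0)\gg0$ and $x(0)\ne0$, and take $f(v)=1-e^{-v}$, $m=\one-r(0)$ and $h=\log(m/s(0))$. The final size $m-s(\infty)$ is the unique fixed point of $T$ between $0$ and $m$~\cite[Theorem~8]{MMZB}. The map $H$ of that theorem is $H(s)=m-T(m-s)$.
\end{itemize}

For any nonnegative $B$, the map~\eqref{eq:T} preserves order. Hence the sequence
\begin{equation}\label{eq:iteration}
y(0)=m,\qquad y(k+1)=T(y(k))
\end{equation}
decreases to a fixed point $x^*$. We use two comparison facts.
\begin{itemize}
\item[(M1)] If $0\le z\le T(z)$, then $z\le y(k)$ for all $k$, so $z\le x^*$. In particular, $x^*$ is the greatest fixed point, and it is nondecreasing in $B$, $m$ and $h$.
\item[(M2)] If $(B,h)$ decreases to a limit, then $x^*$ converges to the greatest fixed point of the limiting map. Indeed, it decreases to a fixed point of that map which dominates the greatest one.
\end{itemize}
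For an instance, $x^*$ is the endemic state or the final size, and $x^*\gg0$ by irreducibility.

For SIR, \eqref{eq:iteration} is the iteration of~\cite{MMZB} started from $s=0$. For SIS, the decreasing sequences of~\cite{MMZB} start from sufficiently large multiples of the Perron vector. Their first iterate lies below $\one$ and tends to $\one$ as the multiple grows. Up to a shift of one step, \eqref{eq:iteration} is therefore their worst case.

\emph{d) Algorithms and Errors:} The data of node $i$ are its label, the $i$th row and column of $B$, and the numbers $m_i,h_i$. A \emph{$k$-round algorithm} outputs at each node $i$ a number $\hat x_i$. This number may depend on $n$, on shared random bits, and on the data of the nodes within distance $k$ of $i$, where distance ignores the directions of links. The error is the expectation of $\|\hat x-x^*\|_p$.

Fix one of the two models. Let $\It_p(n,k)$ be the supremum of $\|y(k)-x^*\|_p$ over undirected instances with $n$ nodes. Let $\Opt_p(n,k)$ be the infimum, over all $k$-round algorithms, of the supremum of the error over those instances. Both will be expressed through
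\[
\Psi_p(n,K)=\frac1K\,\min\{n,K^3\}^{\max\{0,\;1/3-1/p\}}.
\]

\section{The Fixed-Point Iteration}\label{sec:iteration}
We begin with the scalar functions $f$, and then reduce the network iteration to a scalar one.

\subsection{Scalar iteration}
Both functions $f$ are increasing and concave on $[0,\infty)$, with $f(0)=0$, $f'(0)=1$ and $f<1$. In particular, $f(av)\ge af(v)$ for $0\le a\le1$. Throughout the paper,
\[
\theta=\frac34,\qquad \kappa(v)=\frac{f(v)}{vf'(v)},\qquad \Gamma(v)=\frac{f(v)}{\sqrt{f'(v)}}.
\]
The scalar iteration at the threshold is $q_0=1$, $q_{k+1}=f(q_k)$.

\begin{lemma}[Scalar estimates]\label{lem:scalar}
In both models, for $v>0$:
\begin{enumerate}
\item\label{s:1} $v/(1+v)\le f(v)\le v/(1+v/2)$. Consequently $v\ge f(v)+f(v)^2/2$, and $f(z+2z^2)\ge z$ for $0\le z\le1/2$;
\item\label{s:2} $\kappa(v)\ge1+v/2$, the function $\Gamma$ is increasing, and $\Gamma(v)\ge v\ge f(v)^{3/2}$;
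\item\label{s:3} $f(v)/(vf'(\theta v))\ge1+v/4$ and $f'(\theta v)^2\le f'(v)f(v)/v$;
\item\label{s:4} $q_k\le2/(k+2)$. For SIS $q_k=1/(k+1)$, and for SIR $kq_k\to2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For SIS, \ref{s:1} is immediate, $\kappa(v)=1+v$ and $\Gamma(v)=v$. The inequalities in~\ref{s:3} read $(1+3v/4)^2\ge(1+v)(1+v/4)$ and $(1+v)^{3/4}\le1+3v/4$, and both hold.

For SIR, \ref{s:1} follows from $e^v\ge1+v$ and $f(v)/(2-f(v))=\tanh(v/2)\le v/2$. Here $\kappa(v)=(e^v-1)/v$ and $\Gamma(v)=2\sinh(v/2)$. Both inequalities in~\ref{s:3} follow from $f(v)/v\ge e^{-v/2}$.

Finally, $1/q_{k+1}-1/q_k\ge1/2$ by~\ref{s:1}. This difference equals $1$ for SIS and tends to $1/2$ for SIR.
\end{proof}

\subsection{Network iteration}

\begin{theorem}[Error of the iteration on undirected networks]\label{thm:iteration}
Consider the iteration~\eqref{eq:iteration} for an undirected instance of either model. For $k\ge1$:
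\begin{enumerate}
\item\label{i:1} $\|y(k)-x^*\|_2\le q_k$;
\item\label{i:2} $\|y(k)-x^*\|_3\le4/k$;
\item\label{i:3} the first bound is exact: $\It_p(n,k)=q_k$ for every $n$ and $1\le p\le2$.
\end{enumerate}
\end{theorem}

The proof recenters the iteration at $x^*$. The idea comes from the classical duality between supercritical and subcritical branching processes; see, e.g.,~\cite{BJR}.

\begin{proof}
Put $v^*=Bx^*+h$ and $\alpha=\sqrt{mf'(v^*)}\le\one$. For $t\ge0$,
\[
m_i\big(f(v_i^*+t)-f(v_i^*)\big)\le\alpha_if(\alpha_it).
\]
For SIS this is an identity, and for SIR the left side equals $\alpha_i^2f(t)$. Moreover, $m-x^*$ equals $\alpha$ for SIS and $\alpha^2$ for SIR. Define
\[
\tilde B=\diag(\alpha)B\diag(\alpha),\qquad z(0)=\one,\qquad z(k+1)=f(\tilde Bz(k)).
\]
The sequence $z(k)$ is nonincreasing, and induction gives $0\le y(k)-x^*\le\alpha z(k)\le z(k)$. Since $\alpha^2(Bx^*)/x^*\le1/\kappa(v^*)\le\one$, inequality~\eqref{eq:schur} shows that $\tilde B$ has Euclidean operator norm at most $1$.

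\ref{i:1} The function $t\mapsto f(\sqrt t)^2$ is concave, because its derivative $f'(\sqrt t)f(\sqrt t)/\sqrt t$ decreases. Jensen's inequality gives
\[
\|z(k+1)\|_2\le f(\|\tilde Bz(k)\|_2)\le f(\|z(k)\|_2).
\]
Hence $\|z(k)\|_2\le q_k$.

\ref{i:2} By Lemma~\ref{lem:scalar}\ref{s:1}, $z(j+1)+z(j+1)^2/2\le\tilde Bz(j)$. Multiply by $z(j+1)$ and average over the nodes. The right side is then at most $\frac12\|z(j+1)\|_2^2+\frac12\|z(j)\|_2^2$, so
\[
\|z(j+1)\|_3^3\le\|z(j)\|_2^2-\|z(j+1)\|_2^2.
\]
Summing over $\lfloor k/2\rfloor\le j<k$ and using monotonicity, we obtain $\frac k2\|z(k)\|_3^3\le q_{\lfloor k/2\rfloor}^2\le16/k^2$.

\ref{i:3} Take $B=(1+\zeta)\one\one^\top/n$ and $m=\one$, with $h=\zeta\one$ in the SIR case. As $\zeta\downarrow0$, we have $y(k)\to q_k\one$, while $x^*\to0$ by (M2).
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section we construct pairs of instances that many nodes cannot tell apart, although their asymptotic states differ.

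\subsection{Undirected networks}

\begin{theorem}[Lower bounds on undirected networks]\label{thm:lower}
In both models, for $k\ge1$, $n\ge4k$ and $1\le p\le\infty$:
\begin{enumerate}
\item\label{l:1} $\Opt_p(n,k)\ge c\,\Psi_p(n,k^2)$;
\item\label{l:2} $\It_p(n,k)\ge c\,\Psi_p(n,k)$.
\end{enumerate}
\end{theorem}

The construction is suggested by the threshold expansion in~\cite[Theorem~5]{MMZB}. For symmetric $B$ with Perron vector $u$, its leading term is $(\lmax(B)-1)\,u\sum_iu_i^2/\sum_iu_i^3$. If $N$ entries of $u$ equal $1$, one further entry can be as large as $N^{1/3}$ before it dominates the denominator. We place such an entry at a hub.

\begin{proof}
\emph{The gadget.} Set
\[
M=\Big\lfloor\frac{\min\{n/4,k^6\}}k\Big\rfloor,\quad N=Mk,\quad t=N^{1/3},\quad \ell=2k+1,\quad \omega=\frac1{6\ell^2},\quad \epsilon=\frac1{32\ell^2}.
\]
Then $M\ge1$, $N\ge\min\{n,k^6\}/8$ and $1\le t\le k^2$.

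Take a hub $o$ and $M$ disjoint paths. Each path has nodes numbered $1,\dots,\ell$ and links of weight $1/4$. Join the hub to nodes $1,\dots,k$ of every path by links of weight $\omega/t$. Let $u$ equal $t$ at the hub and $1$ elsewhere. Choose the self-loops so that the resulting matrix $B$ satisfies $Bu=u$. They are positive: the hub has loop $1-t\omega$, and every other loop is at least $1/2-\omega$.

Let $B'$ be obtained from $B$ by adding $1/\ell$ to the loop at node $\ell$ of each path. For now take $m=\one$ and $h=0$.

\emph{The two states.} A nonnegative fixed point for $B$ satisfies $x+x^2/2\le Bx$. Multiplying by $u^\top$ gives $x=0$.

For $B'$, consider the vector $g$ with $g_o=t/2$ and $g_j=1+j(j-1)/\ell^2\in[1,2]$ at node $j$ of each path. Since $Bu=u$,
\[
(Bg-g)_i=\sum_{i'}b_{ii'}u_{i'}\Big(\frac{g_{i'}}{u_{i'}}-\frac{g_i}{u_i}\Big).
\]
At a path node $j<\ell$, the path links contribute exactly $1/(2\ell^2)$. At node $\ell$, the path link and the added loop contribute $-(\ell-1)/(2\ell^2)+g_\ell/\ell\ge1/(2\ell^2)$ to $B'g-g$. A link to the hub contributes $\omega(1/2-g_j)\ge-1/(4\ell^2)$. Therefore
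\[
(B'g-g)_j\ge\frac1{4\ell^2}\ge2\epsilon g_j^2,\qquad
(B'g-g)_o\ge\frac{N\omega}{2t}=2\omega g_o^2\ge2\epsilon g_o^2.
\]
As $\epsilon g\le\one/2$, Lemma~\ref{lem:scalar}\ref{s:1} gives $f(B'\epsilon g)\ge\epsilon g$. By (M1), the greatest fixed point for $B'$ dominates $\epsilon g$. Hence it dominates the vector $z$ that equals $\epsilon t/2$ at the hub and $\epsilon$ on the paths.

\emph{The two instances.} A gadget has at most $4N\le n$ nodes. Take $\lfloor n/(4N)\rfloor\ge n/(8N)$ copies, either all of $B$ or all of $B'$. Add isolated nodes to reach $n$ nodes, and extend $z$ by zero on them. Then add $\zeta>0$ to every matrix entry, diagonal or not, whose two indices are both hubs or added nodes.

Both matrices are now symmetric and irreducible, with spectral radius greater than $1$. For SIR take $r(0)=0$ and $s(0)=e^{-\zeta}\one$, so that $m=\one$ and $h=\zeta\one$. The state of the second instance is at least $z$ by (M1). The state of the first tends to $0$ as $\zeta\downarrow0$ by (M2).

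\ref{l:1} Let $O$ consist of the hubs and of nodes $1,\dots,k$ of all paths. Let $z_O$ equal $z$ on $O$ and zero elsewhere. There are at least $n/(8N)$ hubs and at least $n/8$ other nodes in $O$, so
\begin{equation}\label{eq:zO}
\|z_O\|_p\ge\epsilon\max\Big\{8^{-1/p},\ \frac t2(8N)^{-1/p}\Big\}\ge c\,\Psi_p(n,k^2).
\end{equation}
The two instances differ only in the data of the last nodes of the paths, which are at distance at least $k+1$ from $O$. For the same random bits, a $k$-round algorithm thus produces the same outputs on $O$ in both. By the triangle inequality, the sum of its two errors is at least $\|z_O\|_p-o(1)$ as $\zeta\downarrow0$.

\ref{l:2} Consider a gadget with matrix $B$. At the hub, $(Bz)_o\ge z_o+2z_o^2$, as above. At a path node, $(Bz)_j\ge\epsilon(1-\omega/2)$. Since $f(v)\ge v-v^2$ and $\epsilon\le\omega/2$, it follows that $f(Bz)\ge(1-\omega)z$.

By monotonicity and concavity, the iterates for the first instance satisfy $y(j)\ge(1-\omega)^jz\ge z/2$ for $j\le k^2$. Letting $\zeta\downarrow0$ and using~\eqref{eq:zO}, we get $\It_p(n,j)\ge c\,\Psi_p(n,k^2)$ for $j\le k^2$. Apply this with $\lceil\sqrt k\,\rceil$ in place of $k$, and note that $k\le\lceil\sqrt k\,\rceil^2\le4k$.
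\end{proof}

\subsection{Directed networks}
The constant output $1/2$ always has error at most $1/2$. Without symmetry, a sublinear number of rounds gains essentially nothing over it.

\begin{theorem}[Lower bound on digraphs]\label{thm:directed}
In both models, for $n\ge2$, the worst-case mean error of any $k$-round algorithm over all instances with $n$ nodes is at least $\frac12\big(1-\frac{2k+1}n\big)$.
\end{theorem}

\begin{proof}
Fix $W>1$. Let $b_{i+1,i}=W$ for $i<n$, let $b_{1n}=\zeta$, and let $b_{11}$ be either $1$ or $W$. All other entries are zero. For SIR take $m=\one$ and $h=\zeta\one$. Both matrices are irreducible with spectral radius greater than $1$.

If $b_{11}=1$, then $x^*\to0$ as $\zeta\downarrow0$ by (M2). If $b_{11}=W$, then $x^*\ge(1-1/W)\one$ by (M1). At least $n-2k-1$ nodes are farther than $k$ from node $1$, and they give the same output in both cases. Apply the triangle inequality, and let $\zeta\downarrow0$ and then $W\to\infty$.
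\end{proof}

\section{An Optimal Algorithm for Undirected Networks}\label{sec:upper}
In this section $B$ is any symmetric nonnegative matrix, $0\ll m\le\one$ and $h\ge0$. The vector $x^*$ is the greatest fixed point of~\eqref{eq:T}. Irreducibility is not needed.

The algorithm adds an external infection of strength $\nu$ at every node and lowers $\nu$ geometrically. Given an exact solution at level $\nu$, the passage to level $\theta\nu$ turns out to be a strongly convex problem on a box. An accelerated method solves this problem only in mean square, however, and errors at a few nodes could destroy convexity at the next level.

We avoid this by treating each computed vector as the \emph{exact} solution of a problem in which $m$ is replaced by another vector $w$. Each node can compute its own entry of $w$. Convexity then always holds, and what remains is to bound the effect of the changes in $w$.

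\subsection{Sensitivity of the state}
For $w\gg0$ and $0<\nu\le1$, consider the equation
\begin{equation}\label{eq:X}
x=w\,f(Bx+h+\nu\one).
\end{equation}
Entries of $w$ may exceed $1$. For positive vectors put $d(x,y)=\|\log(x/y)\|_\infty$.

\begin{lemma}[Dependence on $w$ and $\nu$]\label{lem:sens}
Let $w,w'\gg0$ and $0<\nu\le1$.
\begin{enumerate}
\item\label{x:1} The right side of~\eqref{eq:X} is a contraction for $d$ with factor $1/(1+\nu/2)$. Its unique fixed point $X(w,\nu)$ is nondecreasing in $w$ and $\nu$, and $d(X(w,\nu),X(w',\nu))\le3\,d(w,w')/\nu$.
\item\label{x:2} $\|X(m,\nu)^{3/2}-(x^*)^{3/2}\|_2\le4\nu^{3/4}$.
\item\label{x:3} Let $x=X(w,\nu)$, $x'=X(w',\nu)$ and $\delta=\log(w'/w)$. Suppose that $\|\delta\|_\infty\le\log(4/3)$ and that a vector $V$ dominates both $Bx+h+\nu\one$ and $Bx'+h+\nu\one$. Then
\[
\big\|(x')^{3/2}/w'-x^{3/2}/w\big\|_2\le10\,\nu^{-1/4}\,\big\|\delta\sqrt w\,\Gamma(V)\big\|_2.
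\]
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{x:1} The map $x\mapsto Bx+h+\nu\one$ does not expand $d$, and its values are at least $\nu\one$. For $v\ge\nu$, the derivative of $\log f(v)$ with respect to $\log v$ is $1/\kappa(v)\le1/(1+\nu/2)$. The contraction principle gives the fixed point and the Lipschitz constant $1+2/\nu\le3/\nu$. Monotonicity follows from (M1).

For the other two statements, let $x=X(w,\nu)$, $v=Bx+h+\nu\one$ and $\kappa=\kappa(v)$. We have $1/(wf'(v))=\kappa v/x$ and $Bx\le v-\nu\one$. Thus~\eqref{eq:schur} gives
\[
S:=\diag\Big(\frac1{wf'(v)}\Big)-B\succeq\diag(\Lambda),\qquad \Lambda_i=\frac{(\kappa_i-1)v_i+\nu}{x_i}.
\]
We claim that
\begin{equation}\label{eq:Lambda}
\Lambda_i\ge\frac{x_i}{2w_i^2}\qquad\text{and}\qquad\Lambda_i\ge\frac{\sqrt\nu}{2w_if'(v_i)}.
\end{equation}
The first bound follows from $\kappa_i-1\ge v_i/2$ and $v_i\ge x_i/w_i$. The second says that $(\kappa_i-1+\nu/v_i)/\kappa_i\ge\sqrt\nu/2$. This is clear if $\kappa_i\ge2$. If $\kappa_i<2$, the left side is at least $(v_i/2+\nu/v_i)/2\ge\sqrt\nu/2$.

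Since $S$ is invertible, $X$ is smooth by the implicit function theorem. Along a smooth path of parameters, differentiating~\eqref{eq:X} gives
\[
S\dot x=\varphi,\qquad\varphi=\frac{\dot w}{w}\,\frac{f(v)}{f'(v)}+\dot\nu\one.
\]
From $\sum_i\Lambda_i\dot x_i^2\le\dot x^\top\varphi$ and the Cauchy--Schwarz inequality, $\|\sqrt\Lambda\,\dot x\|_2\le\|\varphi/\sqrt\Lambda\|_2$. With~\eqref{eq:Lambda}, this yields
\begin{equation}\label{eq:speed}
\big\|\sqrt x\,\dot x/w\big\|_2\le2\nu^{-1/4}\big\|\varphi\sqrt{wf'(v)}\big\|_2.
\end{equation}

\ref{x:2} Keep $w=m\le\one$ fixed. Then~\eqref{eq:speed} gives $\|\partial_\nu(x^{3/2})\|_2\le3\nu^{-1/4}$. Integrate in $\nu$, using $X(m,\nu)\to x^*$ as $\nu\downarrow0$, which holds by (M2).

\ref{x:3} Keep $\nu$ fixed and put $\Theta=x^{3/2}/w$. Then $\Theta=\sqrt w\,f(v)^{3/2}\le\sqrt w\,\Gamma(v)$ and $\dot\Theta=\frac32\sqrt x\,\dot x/w-\Theta\dot w/w$. By~\eqref{eq:speed},
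\[
\|\dot\Theta\|_2\le4\nu^{-1/4}\big\|(\dot w/w)\sqrt w\,\Gamma(v)\big\|_2.
\]
Move from $w$ to $\min\{w,w'\}$ and then to $w'$, linearly in the logarithm, spending unit time on each leg. The moving vector stays below $w$ on the first leg and below $w'$ on the second. Hence $v\le V$ throughout. The moving vector is also at most $4w/3$, and its logarithmic derivative is bounded entrywise by $|\delta|$. Integrating proves the claim, since $8\sqrt{4/3}<10$.
\end{proof}

\subsection{A convex subroutine}
In this subsection $\|\cdot\|$ is the usual Euclidean norm. Let $E=Q+P$, where $Q$ is a quadratic form with $0\preceq\nabla^2Q\preceq2I$ and $P$ is proper, closed and convex. A \emph{proximal step} from a point $z$ returns the minimizer of
\[
\xi\mapsto P(\xi)+\nabla Q(z)^\top\xi+\|\xi-z\|^2.
\]
The method FISTA alternates proximal steps with extrapolations whose coefficients are fixed in advance. If $\hat\xi$ minimizes $E$, then after $N$ steps from $\xi_0$ it satisfies
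\[
E(\xi_N)-E(\hat\xi)\le\frac{4\|\xi_0-\hat\xi\|^2}{(N+1)^2};
\]
see~\cite{BT} and~\cite[Theorem~10.34]{Beck}. If $E$ is $\sigma$-strongly convex, it follows that
\begin{equation}\label{eq:fista}
\|\xi_N-\hat\xi\|\le\frac{\sqrt{8/\sigma}}{N+1}\,\|\xi_0-\hat\xi\|.
\end{equation}

We need to reduce a subgradient, rather than a distance, at this speed. The next lemma does so by the known device of accumulated regularization, due to Allen-Zhu~\cite{AZ} and Lan et al.~\cite{LOZ}. We include the proof to show that no global test is involved.

\begin{lemma}[Reduction of a subgradient]\label{lem:solver}
Let $E$ be $\sigma$-strongly convex with $0<\sigma\le1$. Let $g_0\in\partial E(\xi_0)$ and $0<\eta\le1/2$. Starting from $\xi_0$, one can compute a point $\xi$ at which some $g\in\partial E(\xi)$ satisfies $\|g\|\le\eta\|g_0\|$. The computation uses at most $C\sigma^{-1/2}\log(1/\eta)$ proximal steps, for $E$ plus separable convex quadratics. Its schedule depends only on $\sigma$ and $\eta$.
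\end{lemma}

\begin{proof}
By repetition it suffices to treat $\eta=1/2$. Put $E_0=E$ and $\Delta=\|g_0\|/(30\sigma)$, and write $\hat z_l$ for the minimizer of $E_l$. Strong convexity gives $\|\xi_0-\hat z_0\|\le30\Delta$. By~\eqref{eq:fista}, $C\sigma^{-1/2}$ steps produce $z_0$ with $\|z_0-\hat z_0\|\le\Delta$.

Let $\sigma_l=2^l\sigma$, and let $L\ge0$ be the least integer with $\sigma_L\ge1$. For $l=1,\dots,L$ define
\[
E_l(\xi)=E_{l-1}(\xi)+\tfrac12\sigma_l\|\xi-z_{l-1}\|^2.
\]
The inequalities $E_l(\hat z_l)\le E_l(\hat z_{l-1})$ and $E_{l-1}(\hat z_{l-1})\le E_{l-1}(\hat z_l)$ imply $\|\hat z_l-z_{l-1}\|\le\|\hat z_{l-1}-z_{l-1}\|$. Run FISTA on $E_l$ from $z_{l-1}$ for $C\sigma_l^{-1/2}$ steps, enough to divide the distance to $\hat z_l$ by $4$. Call the result $z_l$. Then $\|z_l-\hat z_l\|\le4^{-l}\Delta$, and the total number of steps is $O(\sigma^{-1/2})$.

Finally, let $\xi=z_{L+1}$ be one proximal step for $E_L$ from $z_L$. This step is nonexpansive and fixes $\hat z_L$. Hence $\|z_{l+1}-z_l\|\le2\cdot4^{-l}\Delta$ for all $0\le l\le L$, and so $\|\xi-z_{l-1}\|\le11\cdot4^{-l}\Delta$. The optimality condition of the last step shows that
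\[
g=(2I-\nabla^2Q)(z_L-\xi)-\sum_{l=1}^L\sigma_l(\xi-z_{l-1})\in\partial E(\xi).
\]
Since $4^{-L}\le\sigma$, we obtain $\|g\|\le4\sigma\Delta+11\sigma\Delta=\|g_0\|/2$.
\end{proof}

\subsection{Network algorithm}
The next lemma lowers the external infection from $\nu$ to $\theta\nu$. It makes no accuracy assumption on its input $y$.

\begin{lemma}[One stage]\label{lem:stage}
Let $y\gg0$, $0<\nu\le1$ and $0<\eta\le1/2$. Put $v=By+h+\nu\one$ and $w=y/f(v)$. In at most $C\nu^{-1/4}\log(1/\eta)$ rounds, the nodes can compute a vector $y'$ with $\theta y\le y'\le y$ such that the vectors
\[
v'=By'+h+\theta\nu\one,\qquad w'=y'/f(v'),\qquad\delta=\log(w'/w)
\]
satisfy:
\begin{enumerate}
\item\label{g:1} $\|\delta\|_\infty\le\log(4/3)$;
\item\label{g:2} $\|\delta\sqrt w\,\Gamma(v)\|_2\le\frac13\eta\nu\,\|\sqrt w\|_2$;
\item\label{g:3} $\|\sqrt{w'}\|_2\le(1+\eta/3)\|\sqrt w\|_2$.
\end{enumerate}
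\end{lemma}

\begin{proof}
On the box $\Omega=\{x: wf(\theta v)\le x\le y\}$ define
\[
E(x)=\sum_i\int_0^{x_i}f^{-1}(t/w_i)\,dt-\frac12x^\top Bx-(h+\theta\nu\one)^\top x,
\]
and set $E=+\infty$ outside $\Omega$. Put
\[
D=v/y,\qquad Q(x)=\tfrac12x^\top\big(\diag(By/y)-B\big)x.
\]
By~\eqref{eq:schur}, $0\preceq\nabla^2Q\preceq2\diag(D)$. The remainder $P=E-Q$ is a sum of functions of one coordinate each. By Lemma~\ref{lem:scalar}\ref{s:3}, the second derivative of the $i$th function on its interval is at least
\[
\frac1{w_if'(\theta v_i)}-\frac{v_i-\nu}{y_i}
=D_i\Big(\frac{f(v_i)}{v_if'(\theta v_i)}-1+\frac\nu{v_i}\Big)
\ge D_i\Big(\frac{v_i}4+\frac\nu{v_i}\Big)\ge D_i\sqrt\nu.
\]
In the coordinates $\xi=\sqrt D\,x$, Lemma~\ref{lem:solver} therefore applies with $\sigma=\sqrt\nu$. One round supplies each node with $v_i$, $w_i$ and $D_i$. Each proximal step then requires one multiplication by $B$, which is one round, and a one-dimensional convex minimization at each node.

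Start at $y$, where $(\nu/4)\one\in\partial E(y)$. Since $1/D=wf(v)/v\le w$, we obtain $y'\in\Omega$ and $g\in\partial E(y')$ with
\begin{equation}\label{eq:g}
\big\|g/\sqrt D\big\|_2\le\frac{\eta\nu}4\,\|\sqrt w\|_2.
\end{equation}

\ref{g:1} Concavity gives $\theta y\le wf(\theta v)\le y'\le y$, and hence $\theta v\le v'\le v$. The vector $u=f^{-1}(y'/w)$ also lies between $\theta v$ and $v$. Thus the entries of $w'/w=f(u)/f(v')$ lie in $[\theta,1/\theta]$.

\ref{g:2} The gradient of the smooth expression defining $E$ equals $u-v'$ at $y'$. We claim that $|u-v'|\le|g|$. If $y_i'$ is interior to its interval, then $g_i=u_i-v_i'$. At the upper endpoint, $u_i=v_i$ and $g_i\ge u_i-v_i'\ge0$. At the lower endpoint, $u_i=\theta v_i$ and $g_i\le u_i-v_i'\le0$. This proves the claim.

The mean value theorem for $\log f$ now gives $|\delta|\le|g|\,f'(\theta v)/(\theta f(v))$. By Lemma~\ref{lem:scalar}\ref{s:3},
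\[
|\delta|\sqrt w\,\Gamma(v)\le\frac{|g|\sqrt w\,f'(\theta v)}{\theta\sqrt{f'(v)}}\le\frac{|g|}\theta\sqrt{\frac{wf(v)}v}=\frac{|g|}{\theta\sqrt D}.
\]
Combine this with~\eqref{eq:g}.

\ref{g:3} Since $\Gamma(v)\ge v\ge\nu\one$, statement~\ref{g:2} gives $\|\delta\sqrt w\|_2\le\frac\eta3\|\sqrt w\|_2$. By~\ref{g:1}, $\sqrt{w'}=\sqrt w\,e^{\delta/2}\le\sqrt w+|\delta|\sqrt w$.
\end{proof}

The algorithm has one integer parameter $J\ge0$. Put $\nu_j=\theta^j$ and $\eta_j=2^{j-J}$.
\begin{quote}
\emph{Initialization.} Obtain $y^0$ by applying the map $x\mapsto mf(Bx+h+\one)$ to $m$ a total of $2J$ times.

\emph{Stages.} For $j=0,\dots,J-1$, obtain $y^{j+1}$ from $y^j$ by Lemma~\ref{lem:stage}, with parameters $\nu_j$ and $\eta_j$.

\emph{Output.} Return $y^J$.
\end{quote}
The early stages are solved to higher relative accuracy than the late ones. This is affordable because they are better conditioned.

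\begin{theorem}[Accelerated computation on undirected networks]\label{thm:upper}
In both models, for every $k\ge1$, there is a deterministic $k$-round algorithm with the following properties:
\begin{enumerate}
\item\label{u:1} it uses neither the labels nor $n$, and in each round every node sends one real number to its neighbors;
\item\label{u:2} for every symmetric nonnegative $B$, every $0\ll m\le\one$ and every $h\ge0$, its output $\hat x$ lies in $[0,1]^n$ and satisfies $\|\hat x-x^*\|_3\le C/k^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithm above has property~\ref{u:1}, and $0\ll y^J\le\dots\le y^0\le m$. Put $\mu=\nu_J$. The number of rounds is at most
\begin{equation}\label{eq:rounds}
2J+C\sum_{j<J}(J-j)\nu_j^{-1/4}\le2J+C\mu^{-1/4}\sum_{l\ge1}l\,\theta^{l/4}\le C_0\,\mu^{-1/4},
\end{equation}
for an absolute constant $C_0$. We show that $\|y^J-x^*\|_3\le C\sqrt\mu$. Define
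\[
v^j=By^j+h+\nu_j\one,\qquad w^j=y^j/f(v^j),\qquad\delta^j=\log(w^{j+1}/w^j),\qquad z^j=X(w^j,\mu).
\]
By construction $y^j=X(w^j,\nu_j)$. In particular, $z^j\le y^j$ and $z^J=y^J$.

\emph{The initial error.} The initialization map contracts $d$ by the factor $2/3$. It moves $m$ by at most $\log2$, because $f(1)\ge1/2$. The distance from $y^0$ to its image equals $d(w^0,m)$, so
\[
d(w^0,m)\le(2/3)^{2J}\log2\le\mu^2\log2.
\]
Hence $w^0\le2\cdot\one$, and Lemma~\ref{lem:sens}\ref{x:1} gives $d(z^0,X(m,\mu))\le3\mu$. Since $X(m,\mu)\le\one$, it follows that $\|(z^0)^{3/2}-X(m,\mu)^{3/2}\|_\infty\le C\mu$. By Lemma~\ref{lem:sens}\ref{x:2},
\begin{equation}\label{eq:initial}
\|(z^0)^{3/2}-(x^*)^{3/2}\|_2\le C\mu^{3/4}.
\end{equation}

\emph{The total change in $w$.} Lemma~\ref{lem:stage}\ref{g:3} and $\sum_{j<J}\eta_j\le1$ give $\|\sqrt{w^j}\|_2\le\sqrt2\,e^{1/3}<2$ for all $j$. Since $\eta_j\nu_j=(2/3)^{J-j}\mu$, Lemma~\ref{lem:stage}\ref{g:2} yields
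\begin{equation}\label{eq:drift}
\sum_{j<J}\big\|\delta^j\sqrt{w^j}\,\Gamma(v^j)\big\|_2\le2\mu.
\end{equation}

\emph{Its effect on the state.} Both $z^j$ and $z^{j+1}$ are at most $y^j$, and $\mu\le\nu_j$. Thus Lemma~\ref{lem:sens}\ref{x:3} applies to $w^j$ and $w^{j+1}$ at level $\mu$, with $V=v^j$. Summing over $j$ and using~\eqref{eq:drift}, we get
\begin{equation}\label{eq:telescope}
\big\|(y^J)^{3/2}/w^J-(z^0)^{3/2}/w^0\big\|_2\le20\mu^{3/4}.
\end{equation}
To replace $w^J$ by $w^0$ here, observe that $y^J\le y^j$ implies
\[
(y^J)^{3/2}\Big|\frac1{w^{j+1}}-\frac1{w^j}\Big|
\le\frac{(y^j)^{3/2}}{w^j}\,\big|e^{-\delta^j}-\one\big|
\le2|\delta^j|\sqrt{w^j}\,\Gamma(v^j).
\]
By~\eqref{eq:drift}, the replacement changes the left side of~\eqref{eq:telescope} by at most $4\mu$. As $w^0\le2\cdot\one$, we conclude that $\|(y^J)^{3/2}-(z^0)^{3/2}\|_2\le48\mu^{3/4}$.

\emph{The final error.} For $a,b\ge0$ we have $|a-b|^{3/2}\le|a^{3/2}-b^{3/2}|$. Together with~\eqref{eq:initial}, this gives
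\[
\|y^J-x^*\|_3^{3/2}\le\|(y^J)^{3/2}-(x^*)^{3/2}\|_2\le C\mu^{3/4}.
\]
If $k\ge C_0$, choose the largest $J$ with $C_0\theta^{-J/4}\le k$. By~\eqref{eq:rounds} the algorithm uses at most $k$ rounds, and $\sqrt\mu\le C/k^2$. If $k<C_0$, output $m$.
\end{proof}

We can now match the lower bounds of Section~\ref{sec:lower}.

\begin{corollary}[Exact orders on undirected networks]\label{cor:main}
In both models, for $k\ge1$, $n\ge4k$ and $1\le p\le\infty$,
\[
c\,\Psi_p(n,k)\le\It_p(n,k)\le C\,\Psi_p(n,k),\qquad
c\,\Psi_p(n,k^2)\le\Opt_p(n,k)\le C\,\Psi_p(n,k^2).
\]
The upper bounds hold for all $n$.
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. By Theorems~\ref{thm:iteration} and~\ref{thm:upper}, the error vector $e\in[-1,1]^n$ satisfies $\|e\|_3\le C/K$, with $K=k$ for the iteration and $K=k^2$ for the accelerated algorithm. This settles $p\le3$. For $p>3$, use
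\[
\|e\|_\infty\le\min\{1,n^{1/3}\|e\|_3\}\le\frac CK\min\{n,K^3\}^{1/3}
\]
and $\|e\|_p\le\|e\|_3^{3/p}\|e\|_\infty^{1-3/p}$.
\end{proof}

The table in the introduction follows by solving for $k$ with $p=1$ and $p=\infty$. The condition $n\ge\varepsilon^{-3/2}$ makes each of its four expressions at most $n$, so its lower bounds also hold when $k>n/4$.

Degree-based epidemic models describe a graph by its degree distribution. Our last result quantifies what is gained from the statistics of larger neighborhoods. Define the \emph{prevalence} of a finite simple graph, connected or not, as the mean of the entries of its greatest SIS equilibrium.

\begin{corollary}[Prevalence from neighborhood statistics]
Let $k\ge1$. Suppose that in two finite simple graphs the rooted ball of radius $k$ around a uniformly chosen node has the same distribution, up to isomorphism.
\begin{enumerate}
\item For every common value of $\beta/\gamma$, the two prevalences differ by at most $C/k^2$.
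\item For some such pair of graphs and some $\beta/\gamma$, they differ by at least $c/k^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We may assume $k\ge2$. The output at a node of the $(k-1)$-round algorithm of Theorem~\ref{thm:upper} depends only on the isomorphism class of its rooted ball of radius $k$. The mean output is therefore the same in both graphs, and it is within $C/k^2$ of each prevalence.

(ii) Let $L=2k+2$. Compare a path on $2L$ nodes with the disjoint union of a path and a cycle on $L$ nodes each. Their rooted balls have the same distribution. Take $\gamma/\beta=2\cos(\pi/(2L+1))$, the spectral radius of the long path. The first graph is then exactly at the threshold and has prevalence $0$. On the cycle the equilibrium equals $1-\cos(\pi/(2L+1))\ge c/k^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
On undirected networks, the iterations of Mei et al., started from full infection, converge in mean at a rate that does not depend on the network. The worst-case number of rounds for a given accuracy can be reduced to the order of its square root and, on large enough networks, no further. Errors in $\ell_p$ admit bounds of order $1/k^2$ independent of $n$ exactly when $p\le3$. For larger $p$, hubs force the dependence on $n$ given in Corollary~\ref{cor:main}. On digraphs no network-independent rate exists.

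We have not optimized the constants of the accelerated algorithm or studied it in finite precision. Our lower bound for $p>3$ uses weighted hubs of growing degree, and we leave open the best accuracy at every node on unweighted graphs of bounded degree.

\end{document}
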